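\documentclass{amsart}

\usepackage{amsfonts,amssymb}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\title[Riccati equations associated with regular $M$-matrices]{A short existence proof for algebraic Riccati equations associated with regular {\it M\/}-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
C.-H. Guo proved that the equation $XCX-XD-AX+B=0$ has a minimal nonnegative solution $\Phi$, with $D-C\Phi$ a regular $M$-matrix, whenever its coefficients form a regular $M$-matrix $K$. We give a short proof of this theorem. After a scaling of $K$, the map that adds to $X$ its residual is monotone on nonnegative matrices, and one inequality shows that it preserves a bounded set. No linear equation is solved and no cases are distinguished. The same inequality identifies the eigenvalues of $D-C\Phi$. For regular singular $K$ with a one-dimensional null space, it also leads to a proof of Guo's three-case theorem that needs no perturbation theory.
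\end{abstract}

\maketitle

\section{Introduction}

Let $A\in{\mathbb R}^{m\times m}$, $B\in{\mathbb R}^{m\times n}$, $C\in{\mathbb R}^{n\times m}$ and $D\in{\mathbb R}^{n\times n}$. This paper is about the nonnegative solutions of
\begin{equation}\label{NARE}
{\mathcal R}(X):=XCX-XD-AX+B=0
\end{equation}
under an $M$-matrix assumption on
\begin{equation}\label{K}
K=\begin{bmatrix} D & -C\\ -B & A \end{bmatrix}.
\end{equation}

Inequalities between matrices or vectors, strict or not, are meant in every entry, and $\rho$ denotes the spectral radius. A vector $v\in{\mathbb R}^{n+m}$ is always partitioned into $v_1\in{\mathbb R}^n$ and $v_2\in{\mathbb R}^m$. A $Z$-matrix is a matrix $M=sI-N$ with $N\ge 0$, and it is an $M$-matrix when $\rho(N)\le s$. Following \cite{guo13}, we call an $M$-matrix $M$ \emph{regular} if there is a vector $w>0$ with $Mw\ge 0$. A $Z$-matrix that has such a vector is automatically an $M$-matrix, since $Nw\le sw$ bounds a weighted maximum norm of $N$ by $s$. The class includes the nonsingular $M$-matrices, the irreducible singular $M$-matrices \cite{bepl94}, and the negatives of generators of finite Markov chains.

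Guo \cite{guo01} established the existence of a minimal nonnegative solution $\Phi$ of \eqref{NARE} for the first two of these families. The main theorem of his later paper \cite[Theorem 2]{guo13} extends this to all regular $M$-matrices $K$, and states that $D-C\Phi$ is again a regular $M$-matrix. Subsequent work, such as \cite{bimp21,lugu15}, quotes the theorem from \cite{guo13}, and we know of no other proof in this generality.

That proof uses the iteration
\begin{equation}\label{split}
A_1X_{k+1}+X_{k+1}D_1=X_kCX_k+X_k(D_1-D)+(A_1-A)X_k+B
\end{equation}
with $X_0=0$, where $A_1$ and $D_1$ are the diagonal parts of $A$ and $D$. For $v>0$ with $Kv\ge 0$, the bound $X_{k+1}v_1\le v_2$ is extracted from \eqref{split} by using $X_k\le X_{k+1}$ and then cancelling $A_1$. This works only if $A_1$ is nonsingular. A second argument therefore deals with zero diagonal entries of $A$. It permutes and deletes the corresponding rows and columns, solves a smaller Riccati equation, pads the solution with zeros, and recovers minimality from a comparison result for the inequality ${\mathcal R}(X)\le 0$.

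We scale $K$ and use the explicit iteration $X_{k+1}=X_k+{\mathcal R}(X_k)$. The point is that this map preserves the whole set $\{X\ge 0: Xv_1\le v_2\}$, by a one-line computation in which zero diagonal entries play no role. The map used in \cite{guo13} does not have this property (see Section 4). The first part of the earlier proof thus becomes shorter, and the second part disappears. The complete proof consists of Lemma \ref{inv} and Theorem \ref{main} in Section 2. In Section 3 we apply the same lemma to simplify the proofs of the two structure theorems \cite[Theorems 6 and 10]{guo13}, under their original hypotheses.

Several ingredients are borrowed. Monotone iteration from zero with the bound $Xv_1\le v_2$ is the strategy of \cite{guo01,guo13}. Our iteration is \eqref{split} with $A_1=\frac12I_m$ and $D_1=\frac12I_n$, so it belongs to the family of splitting iterations of Guo and Laub \cite{gula00}. The scaling is the uniformization device for Markov chains. Poloni \cite[Section 4]{polo13} states the invariant-set principle for general quadratic vector equations; for \eqref{NARE} he takes $K$ nonsingular or irreducible and checks the bound along the iterates, as in \cite{guo01}. Finally, for $A=C=D=\frac12I$ our iteration is the binomial iteration for the square root of an $M$-matrix \cite{alsc82}, and the corresponding invariance is used in \cite{bimm26}.

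\section{Existence of the minimal nonnegative solution}

Let $K$ be a $Z$-matrix. Multiplying $K$ by a positive number does not change the solutions of \eqref{NARE}, nor the regularity of $K$ or $D-CX$. We may therefore assume, here and in Section 3, that
\begin{equation}\label{scale}
\text{no diagonal entry of $K$ exceeds $\tfrac12$.}
\end{equation}
Then all four coefficients of
\[
F(X):=X+{\mathcal R}(X)=B+(\tfrac12I-A)X+X(\tfrac12I-D)+XCX
\]
are nonnegative, so that
\begin{equation}\label{mono}
0\le X\le Y\quad\Longrightarrow\quad 0\le F(X)\le F(Y).
\end{equation}

\begin{lem}\label{inv}
Let $K$ be a $Z$-matrix satisfying \eqref{scale}, and let $Kv\ge 0$. If $X\ge 0$ and $Xv_1\le v_2$, then $F(X)v_1\le v_2$.
\end{lem}

\begin{proof}
We have $I-A\ge 0$ and $XC\ge 0$, while $Kv\ge 0$ says that $Cv_2\le Dv_1$ and $Bv_1\le Av_2$. Hence
\begin{equation}\label{key}
\begin{split}
F(X)v_1&=Bv_1+(I-A)Xv_1+X(CXv_1-Dv_1)\\
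&\le Bv_1+(I-A)v_2+X(Cv_2-Dv_1)\le v_2,
\end{split}
\end{equation}
as required.
\end{proof}

\begin{thm}\label{main}
Let $K$ be a regular $M$-matrix. Then \eqref{NARE} has a minimal nonnegative solution $\Phi$, and $D-C\Phi$ is a regular $M$-matrix.
\end{thm}

\begin{proof}
Choose $v>0$ with $Kv\ge 0$, and put
\begin{equation}\label{iter}
X_0=0,\qquad X_{k+1}=F(X_k).
\end{equation}
By induction, \eqref{mono} gives $0\le X_k\le X_{k+1}$ and Lemma \ref{inv} gives $X_kv_1\le v_2$. As $v_1>0$, the sequence is bounded. It therefore converges to some $\Phi\ge 0$ with $\Phi v_1\le v_2$ and $F(\Phi)=\Phi$, that is, ${\mathcal R}(\Phi)=0$.

If $Y\ge 0$ is any solution, then $X_0\le Y$, and $X_k\le Y$ implies $X_{k+1}\le F(Y)=Y$. So $\Phi\le Y$. Finally, the $Z$-matrix $D-C\Phi$ satisfies $(D-C\Phi)v_1\ge Dv_1-Cv_2\ge 0$, and so it is a regular $M$-matrix.
\end{proof}

This completes the proof of the main theorem. Although we do not need it, the same induction gives $\Phi\le Y$ whenever $Y\ge 0$ and ${\mathcal R}(Y)\le 0$.

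Interchanging the two block rows and the two block columns of $K$ exchanges $A$ with $D$ and $B$ with $C$. It turns \eqref{NARE} into the dual equation
\begin{equation}\label{dual}
YBY-YA-DY+C=0,
\end{equation}
and it turns
\[
H=\begin{bmatrix} I_n & 0\\ 0 & -I_m\end{bmatrix}K=\begin{bmatrix} D & -C\\ B & -A\end{bmatrix}
\]
into a matrix similar to $-H$. The interchange preserves regularity and \eqref{scale}, so Theorem \ref{main} has the following consequence.

\begin{cor}\label{cordual}
Let $K$ be a regular $M$-matrix. Then \eqref{dual} has a minimal nonnegative solution $\Psi$, and $A-B\Psi$ is a regular $M$-matrix.
\end{cor}

Below, ``by duality'' refers to this interchange, which also exchanges $\Phi$ with $\Psi$ and the two parts of each partitioned vector.

\section{Properties of the minimal solutions}

The results of this section are essentially those of \cite[Section 3]{guo13}. Our purpose is to show that Lemma \ref{inv} shortens their proofs as well.

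The lemma requires neither $v>0$ nor the regularity of $K$. It can therefore be applied to null vectors with zero entries, and to the transposed equation, whose $M$-matrix need not be regular. This gives \cite[Proposition 4 and Lemma 9]{guo13} together.

\begin{prop}\label{bounds}
Let $K$ be a regular $M$-matrix, and let $u,v\ge 0$ satisfy $u^TK\ge 0$ and $Kv\ge 0$. Then
\[
\Phi v_1\le v_2,\qquad u_2^T\Phi\le u_1^T,\qquad \Psi v_2\le v_1,\qquad u_1^T\Psi\le u_2^T.
\]
Also, $I_m-\Phi\Psi$ and $I_n-\Psi\Phi$ are regular $M$-matrices.
\end{prop}

\begin{proof}
By Lemma \ref{inv}, the iterates \eqref{iter} satisfy $X_kv_1\le v_2$. Their transposes are the iterates belonging to the $Z$-matrix
\[
K'=\begin{bmatrix} A^T & -C^T\\ -B^T & D^T\end{bmatrix},
\qquad\text{for which}\quad K'\begin{bmatrix}u_2\\ u_1\end{bmatrix}\ge 0.
\]
So the lemma also gives $X_k^Tu_2\le u_1$. The first two inequalities follow as $k\to\infty$, and the other two follow by duality. For the last assertion, take $v>0$ and note that $\Phi\Psi v_2\le v_2$ and $\Psi\Phi v_1\le v_1$.
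\end{proof}

We turn to the eigenvalues. The equation ${\mathcal R}(\Phi)=0$ yields the standard similarity
\begin{equation}\label{sim}
\begin{bmatrix} I & 0\\ -\Phi & I\end{bmatrix}H\begin{bmatrix} I & 0\\ \Phi & I\end{bmatrix}
=\begin{bmatrix} D-C\Phi & -C\\ 0 & -(A-\Phi C)\end{bmatrix}.
\end{equation}
In \cite[Theorem 6 and Corollary 7]{guo13}, the eigenvalues of the diagonal blocks are found by applying the nonsingular theory to $K+\epsilon I$, passing to a convergent subsequence of solutions, and comparing traces. We instead show directly from the iteration that $A-\Phi C$ is an $M$-matrix.

\begin{thm}\label{eig}
Let $K$ be a regular $M$-matrix, and list the eigenvalues $\lambda_1,\ldots,\lambda_{n+m}$ of $H$ in order of nonincreasing real part. Then $D-C\Phi$ and $D-\Psi B$ are $M$-matrices with eigenvalues $\lambda_1,\ldots,\lambda_n$, while $A-\Phi C$ and $A-B\Psi$ are $M$-matrices with eigenvalues $-\lambda_{n+1},\ldots,-\lambda_{n+m}$. Both $\lambda_n$ and $\lambda_{n+1}$ are real.
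\end{thm}

\begin{proof}
Choose $v>0$ with $Kv\ge 0$. Since $I-A\ge\frac12I$, the first inequality in \eqref{key} is strict when $Xv_1<v_2$. Hence $v_2-X_kv_1>0$ for all $k$. Multiplying out, and using ${\mathcal R}(X_k)=X_{k+1}-X_k\ge 0$, we find
\[
(A-X_kC)(v_2-X_kv_1)={\mathcal R}(X_k)v_1+X_k(Dv_1-Cv_2)+(Av_2-Bv_1)\ge 0.
\]
So each $Z$-matrix $A-X_kC$ is an $M$-matrix. By continuity of the spectral radius, so is the limit $A-\Phi C$.

The eigenvalues of an $M$-matrix $sI-N$ lie in the disc $|\lambda-s|\le\rho(N)\le s$, so each of them is zero or has positive real part. By \eqref{sim}, the eigenvalues of $D-C\Phi$ are therefore the first $n$ in the list, and those of $-(A-\Phi C)$ are the last $m$. By the Perron--Frobenius theorem, the leftmost point $s-\rho(N)$ of the disc is an eigenvalue of $sI-N$. This shows that $\lambda_n$ and $\lambda_{n+1}$ are real. The statements about $\Psi$ follow by duality.
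\end{proof}

For the last two results we assume, as in \cite[Theorem 10]{guo13}, that the regular $M$-matrix $K$ is singular with a one-dimensional null space. The Perron--Frobenius theorem provides nonzero vectors $u,v$ with
\begin{equation}\label{uv}
u\ge 0,\qquad v\ge 0,\qquad u^TK=0,\qquad Kv=0.
\end{equation}
The right and left null spaces of $H$ are then spanned by $v$ and $[\,u_1^T\ \ {-u_2^T}\,]$, respectively.

\begin{lem}\label{equiv}
Let $K$ be a regular $M$-matrix with a one-dimensional null space, and let $u,v$ be as in \eqref{uv}. In each of the following lines, the three statements are equivalent.
\begin{enumerate}
\item[\rm (P)] $D-C\Phi$ is singular; \quad $\Phi v_1=v_2$; \quad $u_1^T\Psi=u_2^T$.
\item[\rm (Q)] $A-\Phi C$ is singular; \quad $\Psi v_2=v_1$; \quad $u_2^T\Phi=u_1^T$.
\end{enumerate}
\end{lem}

\begin{proof}
From ${\mathcal R}(\Phi)=0$ we get
\begin{equation}\label{graph}
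H\begin{bmatrix} I\\ \Phi\end{bmatrix}=\begin{bmatrix} I\\ \Phi\end{bmatrix}(D-C\Phi),
\qquad
\begin{bmatrix}\Phi & -I\end{bmatrix}H=-(A-\Phi C)\begin{bmatrix}\Phi & -I\end{bmatrix}.
\end{equation}
By the first identity, $D-C\Phi$ is singular exactly when the column space of $\left[\begin{smallmatrix} I\\ \Phi\end{smallmatrix}\right]$ contains a nonzero null vector of $H$, that is, when $\Phi v_1=v_2$. By the second, $A-\Phi C$ is singular exactly when the row space of $[\,\Phi\ \ {-I}\,]$ contains $[\,u_1^T\ \ {-u_2^T}\,]$, that is, when $u_2^T\Phi=u_1^T$.

By duality, $A-B\Psi$ is singular exactly when $\Psi v_2=v_1$, and $D-\Psi B$ is singular exactly when $u_1^T\Psi=u_2^T$. By Theorem \ref{eig}, these two matrices have the same eigenvalues as $A-\Phi C$ and $D-C\Phi$, respectively.
\end{proof}

We say that (P) or (Q) holds if its three statements are true, and that it fails if they are all false. Duality exchanges (P) and (Q). In this language, \cite[Theorem 10]{guo13} reads as follows.

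\begin{thm}\label{three}
Let $K$ be a regular $M$-matrix with a one-dimensional null space, and let $u,v$ be as in \eqref{uv}.
\begin{enumerate}
\item[\rm (i)] If $u_1^Tv_1>u_2^Tv_2$, then {\rm (P)} holds and {\rm (Q)} fails.
\item[\rm (ii)] If $u_1^Tv_1<u_2^Tv_2$, then {\rm (Q)} holds and {\rm (P)} fails.
\item[\rm (iii)] If $u_1^Tv_1=u_2^Tv_2$, then both {\rm (P)} and {\rm (Q)} hold.
\end{enumerate}
\end{thm}

\begin{proof}
Since $H$ is singular, \eqref{sim} shows that at least one of (P) and (Q) holds. If (Q) holds, then $u_1^Tv_1=u_2^T\Phi v_1\le u_2^Tv_2$ by Proposition \ref{bounds}. This proves (i), and (ii) is its dual.

In case (iii), $v$ is orthogonal to the left null space of $H$, so $v=Hz$ for some $z$. Suppose that (Q) fails. Then (P) holds, so $v_2=\Phi v_1$, and in particular $v_1\ne 0$. Applying the second identity in \eqref{graph} to $z$ gives $(A-\Phi C)(\Phi z_1-z_2)=0$, whence $z_2=\Phi z_1$. With $R=D-C\Phi$, the first block rows of $Hz=v$ and $Hv=0$ now read $Rz_1=v_1$ and $Rv_1=0$. Thus the vectors
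\[
(I-R)^kz_1=z_1-kv_1,\qquad k=0,1,\ldots,
\]
are unbounded. On the other hand, $I-R\ge 0$ by \eqref{scale}, and Theorem \ref{main} gives a vector $w>0$ with $(I-R)w\le w$. So the powers of $I-R$ are bounded, a contradiction. Hence (Q) holds, and by duality so does (P).
\end{proof}

The last step is the classical argument that a regular $M$-matrix has no nontrivial Jordan block at zero (cf.\ \cite[Chapter 6]{bepl94}). In \cite{guo13}, case (iii) is obtained as a limit of case (i). That requires H\"older estimates for $\Phi$ and $\Psi$, which are derived by adapting \cite{guhi07} and using the perturbation theory of invariant subspaces.

\section{Two illustrating examples}

Both examples compare $F$ with the iteration \eqref{split} of \cite{guo13}, in which $A_1$ and $D_1$ are the diagonal parts of $A$ and $D$. In both, $Ke=0$, where $e$ denotes a vector of ones, so $K$ is regular with $v=e$.

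First let $n=2$, $m=1$ and
\[
K=\frac14\left[\begin{array}{cc|c} 2 & -2 & 0\\ 0 & 1 & -1\\ \hline -1 & 0 & 1\end{array}\right].
\]
The matrix $X=[\,1\ \ 0\,]$ lies in the set $\{X\ge 0: Xe\le 1\}$. One step of \eqref{split} sends it to $[\,\frac13\ \ 1\,]$, which is outside the set, whereas $F(X)=[\,\frac12\ \ \frac12\,]$. So the analogue of Lemma \ref{inv} for the diagonal splitting is false, even for irreducible $K$.

Next let $m=n=2$ and
\[
K=\frac14\left[\begin{array}{cc|cc} 2 & -1 & -1 & 0\\ 0 & 0 & 0 & 0\\ \hline -1 & 0 & 2 & -1\\ 0 & 0 & 0 & 0\end{array}\right].
\]
Here the operator $X\mapsto A_1X+XD_1$ is singular, so \eqref{split} does not determine $X_{k+1}$ until the equation has been reduced. The iteration \eqref{iter} applies as it stands and gives
\[
X_k=\begin{bmatrix} x_k & y_k\\ 0 & 0\end{bmatrix},\qquad
x_{k+1}=\frac{1+x_k^2}{4},\qquad y_{k+1}=\frac{x_k+2y_k+x_ky_k}{4},
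\]
with $x_0=y_0=0$. Its limit is
\[
\Phi=\begin{bmatrix} 2-\sqrt3 & 2/\sqrt3-1\\ 0 & 0\end{bmatrix}.
\]
The zero row, which the earlier proof has to insert and then justify, is produced by the iteration itself.

\section{Conclusions}

For every regular $M$-matrix $K$, the existence of $\Phi$ and the regularity of $D-C\Phi$ follow from the inequality \eqref{key} and the convergence of bounded monotone sequences. The argument is the same whether $K$ is singular or nonsingular, reducible or irreducible. Together with the Perron--Frobenius theorem and elementary linear algebra, the same inequality gives the splitting of the eigenvalues of $H$ and, when the null space of $K$ is one-dimensional, the three-case theorem. The iteration \eqref{iter} serves here only as a tool of proof, and we make no claim about its efficiency as a numerical method.

\end{document}
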